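# On universal versions of forecasting schemes for stationary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forecasting schemes for binary stationary sequences that may abstain at any step. The known schemes whose errors tend to zero for every stationary process forecast extremely rarely, while those that forecast often need assumptions on the process. We show that one scheme can be both universal and frequent, if frequency is measured by upper density. Given any countable family of schemes, we construct a randomized scheme that is consistent for all stationary processes. On every ergodic process, it keeps up with each consistent member of the family over infinitely many stretches of any prescribed length. We also construct a computable non-randomized scheme, consistent for all stationary processes, whose forecasts have upper density one on every ergodic process with almost surely continuous conditional probabilities. The main tool is a stopping rule that certifies claims about the conditional distribution of the future, with an error bound that is uniform over all stationary processes.

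## 1. Introduction

We ask how often a forecaster can announce the conditional probability of the next bit of a stationary sequence, if its errors must tend to zero whatever the distribution is.

Cover [3] asked whether this can be done at every step. Bailey [1] and Ryabko [14] showed that it cannot. Morvai [7] showed that it becomes possible if the forecaster may abstain. However, on an ergodic process of positive entropy, the time of his $k$th forecast is a tower of exponentials of height about $k$. Morvai and Weiss [8, 10, 11] found schemes that forecast far more often, but their almost sure guarantees require assumptions such as continuity of the conditional probabilities.

Can one scheme forecast often when such assumptions hold and remain consistent when they fail? Morvai and Weiss [9] ruled out the strongest form of this requirement: a universally consistent scheme cannot eventually forecast at every step on all Markov chains. Their theorem leaves open whether a universal scheme can reach the frequency of the specialized schemes infinitely often. We show that it can. We formulate and answer the question for arbitrary specialized schemes.

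Theorem 2 turns any scheme $F$ into a randomized scheme $G$ that is consistent for all stationary processes. On each ergodic process for which $F$ is consistent, the ratio of the numbers of forecasts made by $G$ and by $F$ has upper limit at least $1$. Nothing has to be known about how $F$ works, where it is consistent, or how fast it converges.

Theorem 3 and Corollary 2 use ordinary stopping times. They give a universal scheme whose forecasts have upper density one on every ergodic process with almost surely continuous conditional probabilities. As far as we know, no published universal scheme has even positive upper density on this class.

Both constructions rest on the method of Theorem 1. For example, that theorem gives a stopping time at which a given model is certified to be accurate in total variation over a prescribed horizon. The probability of a false certificate is at most $\epsilon$ for every stationary process, with no mixing assumption.

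Two earlier ideas are used. We test a claim on later occurrences of the whole observed past, as Morvai [7] does for estimation. Such a test may never finish, so we act at a randomly chosen stage of a chain of tests, with a summable risk over countably many chains. This device comes from computability theory. It appears in the network flows of V'yugin [15, Appendix A] and in the "fireworks" argument of Rumyantsev and Shen [13]. Drucker [4] uses a related random choice to make one reliable prediction about an individual sequence. Our claims concern conditional probabilities, which are never observed, and Lemma 1 is what makes the device applicable to them.

Our results concern upper density, and the pauses between the stretches of forecasts are very long. We do not know whether randomization can be removed from Theorem 2.

## 2. Preliminaries

We denote by $\Xi$ the set of binary words and by $\Omega$ the set of infinite binary sequences $\omega=\omega_1\omega_2\dots$. The length of a word $x$ is $l(x)$, and $\omega^n=\omega_1\dots\omega_n$. The set of sequences beginning with $x$ is $\Gamma_x$, and $\Gamma_H=\bigcup_{x\in H}\Gamma_x$. The left shift is $T$.

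A probability measure $P$ on $\Omega$ is *stationary* if $T$ preserves it. By an ergodic measure we always mean a stationary ergodic one. We write $P(x)=P(\Gamma_x)$. If $P(x)>0$, then $P_x$ is the measure $P$ conditioned on $\Gamma_x$, and
$$p(x)=P(x1)/P(x).$$

A *scheme* is a partial function $F$ from $\Xi$ to $[0,1]$. It *forecasts* at time $t$ if $F(\omega^t)$ is defined, and its *error* is then $|F(\omega^t)-p(\omega^t)|$. This is the same as a sequence of stopping times together with estimators. Let $N_F(n)$ be the number of forecasts up to time $n$. The *upper density* of the forecasts is $\limsup_n N_F(n)/n$.

A *randomized* scheme may also use random numbers independent of $\omega$. Probabilities and expectations then include these numbers. Schemes are non-randomized unless we say otherwise.

A scheme is *sound* for $P$ if, almost surely, for each $\alpha>0$ only finitely many of its errors exceed $\alpha$. It is *consistent* for $P$ if it is sound and almost surely makes infinitely many forecasts. It is *universal* if it is consistent for every stationary $P$.

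Morvai [7, Theorem 1] proved that a universal scheme exists, and his scheme is computable. Finitely many sound schemes can be merged into a sound scheme by using, at each time, the first of them that forecasts. Hence a scheme that is sound for all stationary measures becomes universal when merged with Morvai's scheme.

Extend $P$ to a two-sided stationary process. We say that $P$ is *almost surely continuous* if some version of $P(\omega_1=1\mid\dots\omega_{-1}\omega_0)$ is continuous when restricted to some set of pasts of probability one. This class contains the Markov chains of all orders, the renewal processes and, more generally, the finitarily Markovian processes. The following results for ergodic measures are surveyed in [11].

- If the conditional probability is continuous everywhere, one scheme can forecast consistently at all times.
- For finitarily Markovian processes, one can forecast consistently with density at least $1-\epsilon$.
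- For almost surely continuous processes, the time of the $k$th forecast can be polynomial in $k$. No scheme is consistent for this whole class while forecasting at all times.

We use three standard facts of ergodic theory (see Petersen [12]).

First, for $\omega\in\Gamma_x$ let $S\omega=T^s\omega$, where $s\ge1$ is the least number with $T^s\omega\in\Gamma_x$. If $P$ is stationary and $P(x)>0$, then all iterates of this *return map* are defined $P_x$-almost surely, and $S$ preserves $P_x$.

Second, the maximal ergodic theorem says that for a measure-preserving map $S$ and an integrable function $u$,
$$\int_A u\ge0,\qquad\text{where } A=\Big\{\omega:\ \sum_{i<K}u(S^i\omega)>0\text{ for some }K\ge1\Big\}.\tag{1}$$

Third, if $P$ is ergodic, then almost surely each word $w$ occurs in $\omega$ with limiting frequency $P(w)$, and words of probability zero do not occur.

Note also that if $A,T^{-1}A,\dots,T^{-(s-1)}A$ are pairwise disjoint, then $P(A)\le1/s$ for every stationary $P$.

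## 3. Certification of claims about the future

A *claim at a word $x$* is a pair $(H,\mathcal G)$. Here $H$ is a prefix-free set of extensions of $x$, which we regard as the possible outcomes. The set $\mathcal G$ is a nonempty family of Borel functions $g:\Omega\to[-1,1]$, each of which is constant on $\Gamma_y$ for every $y\in H$. Informally, the claim says that none of the gambles $g$ is favourable given $x$.

If $P(x)>0$, the *defect* of the claim is
$$D=\sup_{g\in\mathcal G}\int g\,dP_x .$$
For $\gamma>0$, the claim *holds within $\gamma$* if $P_x(\Gamma_H)=1$ and $D<\gamma$.

Let $S$ be the return map of $\Gamma_x$. A sequence $\omega\in\Gamma_x$ *confirms* the claim at level $\gamma$ if, for some $K\ge1$, the sequences $\omega,S\omega,\dots,S^{K-1}\omega$ are defined and belong to $\Gamma_H$, and
$$\sup_{g\in\mathcal G}\frac1K\sum_{i<K}g(S^i\omega)<\gamma.\tag{2}$$
This definition does not involve $P$. The set $C$ of confirming sequences is open, since a finite prefix of $\omega$ contains these $K$ occurrences of $x$ together with their outcomes. Thus confirmation is observed in finite time. In general, its absence is never observed.

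**Lemma 1.** *Let $P$ be stationary and $P(x)>0$.*

*(a) We have $D\le\gamma+P_x(\Gamma_x\setminus C)$.*

*(b) If $P$ is ergodic and the claim holds within $\gamma$, then $P_x(C)=1$.*

*Proof.* (a) Fix $g\in\mathcal G$ and apply (1) to the measure $P_x$ and the function $u=\gamma-g$. By (2), the set $A$ contains $C$. Therefore
$$\int g\,dP_x\le\gamma P_x(A)+P_x(\Gamma_x\setminus A)\le\gamma+P_x(\Gamma_x\setminus C).$$
Take the supremum over $g$.

(b) Almost surely every $S^i\omega$ belongs to $\Gamma_H$. For $y\in H$, let $\nu_K(y)$ be the fraction of $i<K$ such that $S^i\omega\in\Gamma_y$. By the ergodic theorem, $\nu_K(y)\to P(y)/P(x)$ for all $y\in H$ almost surely. Both sides are probability distributions on the countable set $H$, so
$$\sum_{y\in H}|\nu_K(y)-P_x(y)|\to0 .$$
Hence the left side of (2) tends to $D<\gamma$. $\triangle$

An *expert* is a function that assigns claims to some of the words. It makes a claim at time $n$ if it assigns one to $\omega^n$. A *certifier* reads $\omega$ bit by bit and accepts at most one claim, at the time when that claim is made. We write $a^+=\max(a,0)$.

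**Theorem 1.** *For any finite or infinite sequence of experts and any $\gamma,\delta>0$, there is a randomized certifier with the following properties.*

*(i) For every stationary $P$,*
$$E\,(D^*-\gamma)^+\le\delta,$$
*where $D^*$ is the defect of the accepted claim, and $D^*=0$ if no claim is accepted.*

*(ii) For every ergodic $P$, the following holds almost surely. If some expert makes infinitely many claims along $\omega$, and all but finitely many of them hold within $\gamma$, then the certifier accepts a claim.*

*Proof.* A *task* is a pair $(e,m)$, where $e$ is the index of an expert and $m\ge e$. Number the tasks $r=1,2,\dots$. Task $r=(e,m)$ defines a finite or infinite chain $x_1,x_2,\dots$ of prefixes of $\omega$.

- The word $x_1$ is the shortest prefix of length at least $m$ at which expert $e$ makes a claim.
- The word $x_{i+1}$ is the shortest prefix $y$ longer than $x_i$ such that expert $e$ makes a claim at $y$ and every sequence in $\Gamma_y$ confirms the claim at $x_i$ at level $\gamma$.

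The chain ends if the required prefix does not exist. It uses no randomization, and each event $\{x_i=x\}$ is either empty or equal to $\Gamma_x$.

Put $b_r=\lceil2^r/\delta\rceil$ and choose $u_r$ uniformly from $\{1,\dots,b_r\}$, independently of $\omega$. Task $r$ *proposes* the claim at $x_{u_r}$ if this word exists. The certifier accepts the earliest proposal, breaking ties in favour of the least $r$.

To prove (i), fix a task $r$. Let $D_i$ be the defect of the claim at $x_i$, with $D_i=0$ if $x_i$ does not exist. Let $B_i$ be the event that $x_i$ exists and $\omega$ does not confirm its claim. Summing Lemma 1(a) over the possible values of $x_i$ gives
$$E(D_i-\gamma)^+\le P(B_i).$$
On $B_i$ the chain ends at $x_i$, so the events $B_i$ are pairwise disjoint. Since $u_r$ is independent of $\omega$,
$$E(D_{u_r}-\gamma)^+\le\frac1{b_r}\sum_{i\le b_r}P(B_i)\le\frac1{b_r}.$$
The accepted claim is one of the proposals. Hence $E(D^*-\gamma)^+\le\sum_r1/b_r\le\delta$.

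To prove (ii), note that there are only countably many claims. By Lemma 1(b), almost every $\omega$ confirms all the claims at its prefixes that hold within $\gamma$. Suppose that, along such an $\omega$, expert $e$ makes infinitely many claims, and all those made from some time $m\ge e$ on hold within $\gamma$. Then the chain of task $(e,m)$ is infinite. This task makes a proposal, so some claim is accepted. $\triangle$

As an example, let $Q$ be any probability measure on $\Omega$, regarded as a model of the data. Choose its conditional measures $Q_x$ arbitrarily when $Q(x)=0$. Let $h$ be any positive integer-valued function. Denote by $\Delta(x)$ the total variation distance between the distributions of the next $h(l(x))$ bits under $P_x$ and under $Q_x$.

**Corollary 1.** *For any $Q$, $h$ and $\epsilon>0$, there is a randomized stopping time $\tau$ such that*
$$P\{\tau<\infty\text{ and }\Delta(\omega^\tau)>\epsilon\}\le\epsilon$$
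*for every stationary $P$. Moreover, $\tau<\infty$ almost surely for every ergodic $P$ such that $\Delta(\omega^n)\to0$ almost surely.*

*Proof.* At a word $x$, let $H$ consist of all extensions of $x$ by $h(l(x))$ bits. Let $\mathcal G$ consist of the functions $1_{\Gamma_B}-Q_x(\Gamma_B)$ for $B\subseteq H$. The defect of this claim is $\Delta(x)$. Apply Theorem 1 with $\gamma=\epsilon/2$ and $\delta=\epsilon^2/2$, and then Markov's inequality. $\triangle$

By the merging theorem of Blackwell and Dubins [2], the condition $\Delta(\omega^n)\to0$ holds for every $h$ when $P$ is absolutely continuous with respect to $Q$.

Randomization cannot be removed from Theorem 1. Let $Q$ be concentrated on $00\dots$, and let $h(n)=n+1$ and $\epsilon=1/2$. A non-randomized $\tau$ as in Corollary 1 must stop at some word $0^n$. Let $P$ be the distribution of a uniformly random shift of the periodic sequence with a single $1$ in each period of length $2n+1$. Then $P(0^n)>1/2$ and $\Delta(0^n)=1$, which violates the bound.

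It also matters that the defect is a convex function of $P_x$. Consider the assertion that the next $h(n)$ bits are conditionally independent and identically distributed. It is true for every Bernoulli measure $B_\theta$. A rule that stops almost surely under every $B_\theta$ also stops almost surely under the stationary measure $P=\int_0^1B_\theta\,d\theta$. We check that under this $P$ the assertion is far from true at every time.

Put $a=1/(20(n+1))$ and $h(n)=a^{-3}$. Consider the event that the frequency of ones in the next $h(n)$ bits is within $a$ of a given $\theta$. By Chebyshev's inequality, its $B_\theta$-probability is at least $1-a/4$. The posterior density of the parameter after any $n$ bits is at most $n+1$, so the conditional $P$-probability of this event is at most $4a(n+1)+a/4$. Thus the conditional distribution is at total variation distance more than $1/2$ from every Bernoulli distribution.

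## 4. Universal schemes with frequent forecasts

We first show that the assumptions behind a scheme can always be removed from its consistency guarantee.

**Theorem 2.** *Let $F_1,F_2,\dots$ be any schemes, and let $\varphi$ be any positive integer-valued function. There is a randomized universal scheme $G$ with the following property. If $P$ is ergodic and $F_e$ is consistent for $P$, then almost surely, for infinitely many $n$, the scheme $G$ forecasts at each of the first $\varphi(n)$ times $t\ge n$ at which $F_e$ forecasts.*

*In particular, for $\varphi(n)=n^2$ and all such $P$ and $e$,*
$$\limsup_{t\to\infty}\frac{N_G(t)}{N_{F_e}(t)}\ge1\quad\text{almost surely.}\tag{3}$$

*Proof.* Fix $e$ and a word $x$ of length $n\ge1$. We express the accuracy of the next $\varphi(n)$ forecasts of $F_e$ as a claim.

For an extension $w$ of $x$ in the domain of $F_e$, let its *rank* be the number of its prefixes of length at least $n$ in this domain, including $w$ itself. Let $V_x$ be the set of such words of rank at most $\varphi(n)$. Let $H$ consist of the words $w0$ and $w1$, where $w$ has rank exactly $\varphi(n)$. Let $\mathcal G$ consist of the functions
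$$g(\omega)=\sum_{w\in A}s(w)\,1_{\Gamma_w}(\omega)\,\big(\omega_{l(w)+1}-F_e(w)\big),$$
where $A\subseteq V_x$ is prefix-free, possibly empty, and $s(w)=\pm1$.

We have $|g|\le1$. Any word of $V_x$ comparable with a word $y\in H$ is a proper prefix of $y$, so $g$ is constant on $\Gamma_y$. Thus $(H,\mathcal G)$ is a claim. Its defect is
$$D(x)=\sup_A\sum_{w\in A}P_x(w)\,|p(w)-F_e(w)|,$$
where words of probability zero are omitted.

Let $M_x(\omega)$ be the largest error of $F_e$ at the prefixes of $\omega$ in $V_x$, or $0$ if there are none. For each $\alpha>0$,
$$\alpha\,P_x\{M_x>\alpha\}\le D(x)\le\int M_x\,dP_x.\tag{4}$$
For the first inequality, take for $A$ the minimal words among those in $V_x$ with error greater than $\alpha$. The second holds because a sequence has at most one prefix in $A$.

For each pair $(e,k)$ with $e\le k$, consider the expert that makes the above claim about $F_e$ at every word of length at least $k$. Run the certifier of Theorem 1 for this single expert, with $\gamma=\delta=8^{-k}$. If it accepts at $x$, the pair $(e,k)$ issues the forecasts $F_e(w)$ at the prefixes $w$ of $\omega$ that belong to $V_x$. When several pairs forecast at the same time, use the first in some fixed order. Merge the result with Morvai's scheme to obtain $G$.

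Let $P$ be stationary. Acceptance at $x$ depends only on $x$ and on the random numbers, so the conditional distribution of $\omega$ given acceptance at $x$ is $P_x$. By (4) and Theorem 1(i), the probability that the pair $(e,k)$ makes an error greater than $2^{-k}$ is at most
$$2^kE D^*\le2^k(\gamma+\delta)=2\cdot4^{-k}.$$
The sum of these bounds over all pairs is finite. By the Borel–Cantelli lemma, almost surely all but finitely many pairs have all their errors at most $2^{-k}$. Each pair makes finitely many forecasts, and there are finitely many pairs with a given $k$. Hence these forecasts are sound for $P$, and $G$ is universal.

Now let $P$ be ergodic and let $F_e$ be consistent for $P$. Since $F_e$ almost surely forecasts infinitely often, $P_x(\Gamma_H)=1$ whenever $P(x)>0$. Let $Z_m$ be the supremum of the errors of $F_e$ at times $t\ge m$. By (4) and the martingale convergence theorem, for each $m$,
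$$\limsup_nD(\omega^n)\le\lim_nE(Z_m\mid\omega^n)=Z_m\quad\text{almost surely.}$$
Since $Z_m\to0$, we obtain $D(\omega^n)\to0$ almost surely. By Theorem 1(ii), each pair $(e,k)$ with $k\ge e$ accepts a claim at some time $n\ge k$. This proves the first assertion.

If $\varphi(n)=n^2$ and $t$ is the time of the last forecast of such a stretch, then $N_G(t)\ge n^2$ and $N_{F_e}(t)\le n+n^2$. This gives (3). $\triangle$

Theorem 2 applies simultaneously to the schemes listed in Section 2 and to any countable collection of other predictors, such as Bayesian ones. In particular, suppose that a class of ergodic processes admits a consistent scheme that never abstains. Then a randomized universal scheme has upper density one on this class. The same holds for any countable union of such classes.

We now turn to non-randomized schemes. Let $f_1,f_2,\dots$ be everywhere defined functions from $\Xi$ to $[0,1]$. An ergodic measure $P$ is *approximable* by this sequence if for each $\gamma>0$ there are an index $e$ and a set $U$ of words of equal length such that
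$$P(\Gamma_U)>1-\gamma,\qquad |f_e(w)-p(w)|<\gamma\tag{5}$$
for every word $w$ of positive probability that ends with a word from $U$.

**Theorem 3.** *For any sequence $f_1,f_2,\dots$, there is a non-randomized universal scheme whose forecasts have upper density one almost surely for every ergodic measure approximable by this sequence. If $f_e(w)$ is a computable rational-valued function of $(e,w)$, the scheme is computable.*

The proof is given in Appendix A. It replaces the random numbers of Theorem 1 by the position of a marker in the data.

**Corollary 2.** *There is a computable non-randomized universal scheme $G$ such that*
$$\limsup_{n\to\infty}\frac{N_G(n)}n=1\quad\text{almost surely}$$
*for every almost surely continuous ergodic measure.*

*Proof.* Let $f_1,f_2,\dots$ enumerate the functions with rational values in $[0,1]$ that depend on a fixed number of last symbols of a word, with value $0$ on shorter words. We show that every almost surely continuous ergodic $P$ is approximable by them.

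Let the conditional probability given the infinite past be continuous on a set $Y$ of probability one. Let $U_\ell$ be the set of words $u$ of length $\ell$ such that its oscillation over the pasts in $Y$ ending with $u$ is at most $\gamma/2$. Every past in $Y$ ends with a word from $U_\ell$ for all large $\ell$. Hence $P(\Gamma_{U_\ell})>1-\gamma$ for some $\ell$.

If $w$ ends with $u\in U_\ell$ and $P(w)>0$, then $p(w)$ is an average over pasts in $Y$ ending with $u$. So $p(w)$ lies in an interval of length $\gamma/2$ that depends only on $u$. Choosing a rational value sufficiently close to this interval for each $u$ gives (5). $\triangle$

By the theorem of Morvai and Weiss [9], the conclusion of Corollary 2 cannot be strengthened to forecasting at all sufficiently large times.

If computability of the scheme is not required, we can add any countable family of ergodic measures to the class in Corollary 2, for instance all computable ones. It suffices to include their conditional probabilities among the $f_e$.

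## Appendix A. Proof of Theorem 3

We first treat periodic sequences. A word $w$ has *period* $q$ if $w_i=w_{i+q}$ whenever both sides are defined.

**Lemma 2.** *There is a computable scheme that is sound for every stationary measure and forecasts at all sufficiently large times on every periodic sequence.*

*Proof.* If $\omega^t$ has a period $q$ with $8^q\le t$, take the least such $q$ and forecast $\omega_{t+1-q}$. We have only to prove soundness.

Let $z$ be a sequence with period $q$, and let $t\ge8^q$. Let $y$ be the word $z^t$ followed by $1-z_{t+1}$. Two occurrences of $y$ cannot start at a distance between $1$ and $t-q$, since the periodic part of the second would contain the violation of the period in the first. Hence
$$P(y)\le\frac1{t-q+1}\le\frac2t .$$
If the forecast $z_{t+1}$ at the word $z^t$ has error greater than $\alpha$, it follows that $P(z^t)\le2/(\alpha t)$.

For each $q$ there are $2^q$ sequences $z$. For each of them, apply the last bound to the first $t\ge\max(n,8^q)$ with such an error. The probability of an error greater than $\alpha$ at some time $t\ge n$ is therefore at most
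$$\sum_{q\ge1}\frac{2^{q+1}}{\alpha\max(n,8^q)}.$$
This tends to $0$ as $n\to\infty$. $\triangle$

The next lemma is a simple form of Krieger's marker lemma [6].

**Lemma 3.** *For each $b\ge1$ one can compute a set $R_b\subseteq\Omega$, determined by the first $4b$ bits, such that $P(R_b)\le1/b$ for every stationary $P$. Moreover, $P(R_b)>0$ unless $P$ is concentrated on periodic sequences.*

*Proof.* Call a word of length $2b$ *rough* if it has no period $q\le b$. Put $\beta_s=\omega_{s+1}\dots\omega_{s+2b}$. Let $R_b$ be the event that $\beta_b$ is rough and is lexicographically strictly smaller than every rough $\beta_s$ with $0\le s\le2b$ and $s\ne b$.

If $\omega$ and $T^s\omega$ were both in $R_b$ for some $1\le s\le b$, each of $\beta_b$ and $\beta_{b+s}$ would be smaller than the other. Thus $P(R_b)\le1/b$.

Suppose that some rough word has positive probability, and let $u$ be the least such word. Two occurrences of $u$ cannot start at distance at most $b$, because that distance would be a period of $u$. So $\beta_b=u$ almost surely implies $\omega\in R_b$, and $P(R_b)>0$.

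Otherwise, almost surely every $\beta_s$ has a period at most $b$. The theorem of Fine and Wilf [5] says that a word of length at least $q+q'-1$ with periods $q$ and $q'$ has period $\gcd(q,q')$. Apply it to the overlap of $\beta_s$ and $\beta_{s+1}$, where $q$ and $q'$ are their least periods. The overlap contains a full period of each word, so both words have period $\gcd(q,q')$, and $q=q'$. Hence $\omega$ is periodic. $\triangle$

We need tests whose results rarely change when the sequence is shifted. For an event $A$ and $s\ge1$, put
$$A^{[s]}=A\cap T^{-1}A\cap\dots\cap T^{-s}A.$$
The set $T^{-1}A^{[s]}\setminus A^{[s]}$ consists of the sequences that lie outside $A$ while their next $s+1$ shifts lie in $A$. Its preimages under $T^0,\dots,T^{s+1}$ are pairwise disjoint. Since $A^{[s]}$ and $T^{-1}A^{[s]}$ have equal measure, every stationary $P$ satisfies
$$P\{1_{A^{[s]}}(T\omega)\ne1_{A^{[s]}}(\omega)\}\le2/s.\tag{6}$$

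**Construction.** The scheme has levels $k=1,2,\dots$. Fix $k$ and put $\gamma=2^{-k}$.

List all pairs $(e,U)$, where $U$ is a set of words of equal length, so that each pair appears infinitely often. *Task* $r$ works with the $r$th pair $(e,U)$ and the parameters
$$m=r+2k+5,\qquad b=2^m.$$
Call a word *active* if it ends with a word from $U$. *Window* $j$ is the set of times $4^j\le t<16^j$. The task uses two kinds of tests.

- $C_j$ is the event that $\omega^t$ is active for at least $(1-\gamma)16^j$ times $t$ in window $j$.
- For $J>2j$, let $\nu_J(w)$ be the number of $s$ with $0\le s<4^J$ and $T^s\omega\in\Gamma_w$. Then $A_{j,J}$ is the event that
$$|\nu_J(w1)-f_e(w)\nu_J(w)|\le\gamma\,\nu_J(w)\tag{7}$$
for all active words $w$ of length less than $16^j$.

Window $j$ is *cleared at stage* $J>2j$ if
$$\omega\in C_j^{[2^j]}\cap A_{j,J}^{[2^J]}.$$
This event is determined by the first $4^J+16^j+2^J\le4^{J+1}$ bits.

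Define a chain of windows. Put $j_1=m$. Put $j_{i+1}=J+1$, where $J$ is the first stage at which window $j_i$ is cleared. If this window is never cleared, the chain ends. Let $L(\omega)\le\infty$ be the length of the chain. Also put
$$d(\omega)=\min\{s\ge0:T^s\omega\in R_b\},$$
with $d=\infty$ if there is no such $s$.

The task *proposes* window $j_i$ for the first $i$ such that
$$d+4b\le4^{j_i}\quad\text{and}\quad i\equiv d\pmod b .$$
Whether window $j$ is proposed is determined by the first $4^j$ bits.

Level $k$ *opens* the earliest window proposed by its tasks, breaking ties in favour of the least $r$. During this window it forecasts $f_e(\omega^t)$ whenever $\omega^t$ is active, where $(e,U)$ is the pair of the proposing task. It makes no other forecasts.

When several levels forecast at the same time, use the least one. Merge the result with the scheme of Lemma 2 and with Morvai's scheme. Only finitely many levels and tasks satisfy $4^m\le t$ at a given time $t$, and each test is a finite calculation. This gives the assertion about computability.

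**Lemma 4.** *For every stationary $P$, the probability that a given task proposes a window that is never cleared is at most $10/b$.*

*Proof.* The length $L$ is a function of the indicators of the events $C_j^{[2^j]}$ and $A_{j,J}^{[2^J]}$, where $j\ge m$ and $J>2j$. By (6),
$$P\{L(T\omega)\ne L(\omega)\}\le\sum_{j\ge m}\Big(2^{1-j}+\sum_{J>2j}2^{1-J}\Big)\le2^{3-m}=\frac8b.$$
Let $B$ be the union of this event and $R_b$. Then $P(B)\le9/b$.

When $d$ and $L$ are both finite, put $\rho=(d-L)\bmod b$. Otherwise leave $\rho$ undefined. If $\rho(\omega)$ is defined and $\omega\notin B$, then $\rho(T\omega)=\rho(\omega)-1$ modulo $b$. By stationarity, for each residue $v$,
$$P\{\rho=v\}\le P\{\rho=v-1\}+P(\{\rho=v\}\cap B).$$
Some residue has probability at most $1/b$. Apply the inequality for $v=0,-1,-2,\dots$ until this residue is reached. The events $\{\rho=v\}\cap B$ that appear are disjoint, so
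$$P\{\rho=0\}\le\frac1b+P(B)\le\frac{10}b .$$
If the proposed window $j_i$ is never cleared, then $L=i\equiv d\pmod b$, and so $\rho=0$. $\triangle$

A proposed window $j$ *fails* if $\omega\notin C_j$, or if $|f_e(\omega^t)-p(\omega^t)|>2\gamma$ for some time $t$ in this window at which $\omega^t$ is active.

**Lemma 5.** *For every stationary $P$, the probability that level $k$ opens a window that fails is at most $2^{-k}$.*

*Proof.* Fix a task $r$. If $\omega\notin C_j$, then window $j$ is never cleared. So the first kind of failure has probability at most $10/b$.

Let $W$ be the set of words $w$ of positive probability at which the first error greater than $2\gamma$ in the proposed window occurs. The task proposes at most one window and does so at its start. Hence $W$ is prefix-free, and each $w\in W$ determines the proposed window $j$.

For $w\in W$, consider the claim at $w$ with outcomes $w0,w1$ and the two gambles $\pm(\omega_{l(w)+1}-f_e(w))$. Its defect exceeds $2\gamma$. If $\omega\in\Gamma_w$ clears window $j$ at stage $J$, then by (7) it confirms this claim at level $3\gamma/2$, with $K=\nu_J(w)\ge1$. Lemma 1(a) gives
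$$P_w\{\text{window }j\text{ is never cleared}\}\ge\gamma/2.$$
Multiply by $P(w)$, sum over $W$, and use Lemma 4. We obtain $P(\Gamma_W)\le20/(\gamma b)$.

Thus task $r$ proposes a window that fails with probability at most $30/(\gamma b)\le2^{-r-k}$. It remains to sum over $r$. $\triangle$

**Lemma 6.** *Let $P$ be ergodic, approximable, and not concentrated on periodic sequences. Then almost surely every level opens a window.*

*Proof.* Fix $k$, and take $(e,U)$ satisfying (5) for $\gamma=2^{-k}$. By Lemma 3 and ergodicity, $d<\infty$ almost surely for every task.

Almost surely, the number of active prefixes of $T^s\omega$ in window $j$ is $16^j(P(\Gamma_U)+o(1))$ as $j\to\infty$, uniformly in $s\le2^j$. Hence $\omega\in C_j^{[2^j]}$ for all sufficiently large $j$.

Now fix $j$. The test $A_{j,J}$ involves a finite set of words that does not depend on $J$. Those of probability zero almost surely never occur, and so satisfy (7). For the other words, the counts computed from $T^s\omega$ are
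$$\nu_J(w)=4^J(P(w)+o(1)),\qquad\nu_J(w1)=4^J(P(w1)+o(1))$$
as $J\to\infty$, uniformly in $s\le2^J$. The inequality in (5) is strict, so $\omega\in A_{j,J}^{[2^J]}$ for all sufficiently large $J$.

Therefore every sufficiently late window is cleared for the pair $(e,U)$. This pair is used by tasks with arbitrarily large $m$, so one of them has an infinite chain. Since its $d$ is finite, it proposes a window. $\triangle$

We can now finish the proof. Let $P$ be stationary. By Lemma 5 and the Borel–Cantelli lemma, almost surely only finitely many opened windows fail. Each window is finite, and the errors in a window of level $k$ that does not fail are at most $2^{1-k}$. So the forecasts of all levels together are sound for $P$, and the merged scheme is universal.

Let $P$ also be ergodic and approximable. If it is concentrated on periodic sequences, the forecasts have density one by Lemma 2. Otherwise, by Lemma 6, almost surely every sufficiently high level $k$ opens a window $j\ge2k$ that does not fail. By time $16^j$ the scheme has then made at least $(1-2^{-k})16^j$ forecasts. Hence its forecasts have upper density one, which proves Theorem 3. $\triangle$
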